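# The Price of Not Sorting: Pass Lower Bounds for Distributed Submodular Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A massive dataset can be summarized by splitting it at random among many machines and letting each machine stream through its share. For two-stage submodular maximization, the DISTRIBUTED-FAST algorithm of Mitrovic et al. (2018) obtains a constant approximation ratio in this way, but only after every machine has sorted its share into a common order. We determine what happens without this step.

Let $\ell$ be the size of the summary and $N$ the expected size of a share. Suppose that each machine makes $p\le \ell$ passes, in an order that may depend on its share, and stores $N^{o(1)}$ elements. We prove that the best possible ratio lies between $\Omega(1/\sqrt{\ell}+p/\ell)$ and $O(\sqrt{\log \ell/\ell}+p/\ell)$. A constant ratio therefore takes one pass under a common order and $\Theta(\ell)$ passes without one. The lower bound holds for a single function, with unlimited computation and shared randomness. We also show that, for large $\ell$, the memory needed for a constant ratio in $p$ passes is $N^{\widetilde\Theta(1/p)}$, up to factors polynomial in $\ell$ and logarithmic in the input size.

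## 1 Introduction

In **two-stage submodular maximization**, we reduce a large ground set to a summary of $\ell$ elements, from which each of $m$ submodular functions later picks its best $k$. Two techniques make this possible at scale. Streaming lets one machine handle data that it cannot store, in any order. Random partitioning lets many machines work independently and report once to a central machine. Each technique loses only a constant factor, so it is tempting to use both.

For example, suppose that trip records are sent to random servers, and that each server stores its records by distance from a pivot chosen among them. The shares are random, but the order of a share depends on its contents. Can each server simply scan its disk and send a small summary?

Mitrovic et al. (2018) combine the two techniques in DISTRIBUTED-FAST, with one precaution. Each machine first sorts its share by a universal order, and only then runs the streaming routine. Their proof needs this step to compare the decisions of different machines. The resulting algorithm is no longer a streaming algorithm on the original data. This leaves open whether a better analysis, a different routine, or a few more passes could remove the step.

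**Our Contributions.** We show that none of these can. With small memory, even $\sqrt\ell$ passes give a ratio of only $\widetilde O(1/\sqrt\ell)$, which one pass nearly attains on an *adversarial* partition. Beyond $\sqrt{\ell\log\ell}$ passes, selecting one element per pass is optimal up to a constant factor. The hard instance uses only $k$ fixed orders, and each machine is given one of them according to a single element of its share. We complement the lower bounds with algorithms for the general two-stage problem. Table 1 collects the results.

**Table 1.** Approximation ratios under a random partition. The impossibility results are shown for $k=\ell$ and at least $\ell^2$ machines. The last row assumes $\ell\ge C_\epsilon p^2\log^2 2p$.

| Order | Passes | Stored elements | Ratio | Source |
|---|---|---|---|---|
| Common | 1 | $O(\ell\log\ell)$ | at least $0.107$ | Mitrovic et al. |
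| Local | 1 | $\widetilde O(\sqrt\ell)$ up to $N/\ell^{3/2}$ | $\Theta(1/\sqrt\ell)$ | Theorems 1, 3 |
| Local | $p\le\ell$ | $O(\ell)$ | $\Omega(1/\sqrt\ell+p/\ell)$ | Theorem 3 |
| Local | $p\le \ell$ | $N^{o(1)}$ | $O(\sqrt{\log\ell/\ell}+p/\ell)$ | Theorem 2 |
| Local | $p$ | $\widetilde O(\ell N^{1/p})$ | $\Omega(1)$ | Theorem 3 |
| Local | $p$ | $N^{1/(C_\epsilon p\log^2 2p)}/\ell$ | at most $\epsilon$ | Theorem 2 |

## 2 Related Work

Balkanski et al. (2016) introduced the two-stage problem. Stan et al. (2017) gave the centralized algorithm REPLACEMENT-GREEDY, and Mitrovic et al. (2018) gave the first streaming and distributed algorithms.

The guarantees for random partitions are due to Barbosa et al. (2015) and Mirrokni and Zadimoghaddam (2015). They require the local algorithm to be *consistent*: its output must not depend on elements that it rejects. Chen et al. (2022) obtain consistent versions of several fast algorithms. The closest negative result is an observation of Badanidiyuru and Karbasi, reported by Mirrokni and Zadimoghaddam, that greedy can fail without consistent tie-breaking. That observation concerns one algorithm, which a fixed tie-breaking rule repairs. Our bounds apply to all algorithms in the model.

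For adversarial partitions, Indyk et al. (2014) limit the ratio to $O(\log k/\sqrt k)$, and our one-pass example adapts their idea. For random partitions and messages of at least $k$ elements, the earlier limits that we know of are constants, such as the $1-1/e$ of Mirrokni and Zadimoghaddam. The same holds for a single stream. There, $1/2$ is optimal in one pass (Badanidiyuru et al., 2014; Feldman et al., 2023), and Hajiaghayi et al. (2026) prove a limit of $1-1/e-\Omega(1/p)$ for $p$ passes with small memory and polynomially many queries. Like Huang et al. (2020), we measure memory in stored elements.

Our main construction uses two familiar ideas. One is a sequence of layers of decreasing size that can only be discovered in order (Balkanski and Singer, 2018). The other is a smooth perturbation paid for by added concavity (Vondrák, 2013). The new difficulty is that all machines receive samples of the same data, and each of them can approximately solve its own share in one pass. A single function must therefore hide different elements from different machines.

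## 3 Problem Definition

Let $f_1,\dots,f_m$ be monotone submodular functions on a ground set $\Omega$ of size $n$, with $f_i(\varnothing)=0$. Write $A+u=A\cup\{u\}$, $f_i(u\mid A)=f_i(A+u)-f_i(A)$ and $z^+=\max\{z,0\}$. Logarithms are in base 2. For $k\le\ell$, define
$$G(S)=\frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\ |T|\le k}f_i(T),\qquad \mathrm{OPT}=\max_{|S|\le\ell}G(S).$$

**Problem Statement.** Each element is sent independently to a uniformly random one of $\mathsf M\le n$ machines. Let $N=n/\mathsf M$. The input includes an *ordering rule*, unknown to the machines, which assigns a linear order to each possible share. The rule does not see the random bits of the machines.

In a **$(p,s)$-protocol**, each machine reads its share $p$ times in that order, subject to three restrictions:

- It holds at most $s$ elements at a time, including the one being read.
- It can acquire an element only when reading it.
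- It can evaluate the functions only on sets of elements that it holds.

Computation, shared randomness and all other memory are unlimited. In particular, a machine may remember every name, position and function value that it has seen. At the end, each machine sends the elements it holds, and any other information, to a central machine. The central machine outputs a set $S$ of at most $\ell$ received elements. The protocol has ratio $\alpha$ if $\mathbb E[G(S)]\ge\alpha\cdot\mathrm{OPT}$ on every input.

Our algorithms use two published results. Put $\alpha_0=\frac12(1-e^{-2})$.

- **(R1)** REPLACEMENT-GREEDY is an $\alpha_0$-approximation. In each of $\ell$ rounds it adds an element of maximum score, where the score is computed from that element and the elements already chosen (Stan et al., 2017).
- **(R2)** Run REPLACEMENT-GREEDY, with fixed tie-breaking, on each random share and then on the union of the outputs. The best of these solutions has expected value at least $\frac{\alpha_0}{2}\mathrm{OPT}$ (Mitrovic et al., 2018, Theorem 3).

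## 4 Lower Bounds

Throughout this section $m=1$, and $\ell\ge k$ is arbitrary. The hard instances consist of a valuable set $O=\{o_1,\dots,o_k\}$ and many *decoys*, each with a color in $\{1,\dots,k\}$. There are $k$ orders $\prec_1,\dots,\prec_k$ on $\Omega$. A share is read in the order $\prec_t$, where $t$ is the least index such that the share contains $o_t$, or $t=1$ if there is none. We choose the instance at random. Averaging then gives a fixed hard instance for each protocol.

Section 4.1 treats one pass, which shows the basic idea. Section 4.2 proves the main theorem.

### 4.1 One Pass

**Theorem 1.** *Every $(1,s)$-protocol has ratio at most $2/\sqrt k+k/\mathsf M+2sk/N$.*

*Proof.* We may assume $n\ge k$. Split $\Omega$ into $k$ color classes of size at least $n/(2k)$, and choose $o_t$ uniformly from class $t$. The order $\prec_t$ lists class $t$ first, sorted by name. Let $\xi=1-1/\sqrt k$. If $S$ has $x_t$ decoys of color $t$, put
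$$f(S)=(\sqrt k-1)\big(1-\xi^{\sum_t x_t}\big)+\sum_t\big(1-\mathbb 1[o_t\notin S]\,\xi^{x_t}\big).$$
Each term is a nonnegative multiple of a function $1-\prod_{e\in S}\xi_e$ with $\xi_e\in[0,1]$, so $f$ is monotone and submodular. We have $f(O)=k$ and $f(\{o_t\})=1$, while any $k$ decoys have value at most $2\sqrt k$.

Every subset $S$ of class $t$ has value $\sqrt k(1-\xi^{|S|})$, whether or not it contains $o_t$. Let $W$ be the part of class $t$ on the machine that receives $o_t$. Given $W$, the element $o_t$ is uniform in $W$, and a machine reading $W$ first learns nothing about it. Under $\prec_t$, the machine therefore keeps $o_t$ beyond $W$ with probability at most $\mathbb E[s/|W|]\le 2sk/N$. Here we used $\mathbb E[1/(1+\mathrm{Bin}(a-1,1/\mathsf M))]\le \mathsf M/a$. The machine is given another order with probability at most $k/\mathsf M$. The theorem follows from $G(S)\le2\sqrt k+|S\cap O|$. ∎

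### 4.2 Many Passes

A second pass defeats this example, because decoys of other colors distinguish $o_t$ from the decoys of color $t$. We will therefore hide those foreign decoys inside a much larger population of color $t$. That population has foreign counterparts as well, which we hide in a still larger one, and so on. The populations change slowly along this chain, and distant ones do not interact. Each pass can then uncover only a short segment of the chain.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $p\ge1$ and $0<\epsilon\le1/2$, and put $\Lambda=\log(p/\epsilon)$ and $D=Cp\Lambda^2/\epsilon$. Suppose that*
$$k\ge C\Big(\frac p\epsilon+\frac{\Lambda}{\epsilon^2}\Big),\qquad \mathsf M\ge k^2,\qquad s\le \frac{N^{\delta}}k,\quad\text{where}\quad \frac1\delta=D\exp\Big(\frac{Dp}{\epsilon k}\Big).$$
*Then every $(p,s)$-protocol has ratio at most $\epsilon$, even for $m=1$.*

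*Proof.* We prove a bound of $O(\epsilon)$, with an absolute implied constant. Rescaling $\epsilon$ then changes only $C$.

**Parameters.** Let $K\ge1$ be the absolute constant of Lemma 1 below, and set
$$c=\Big\lfloor\frac{\epsilon k}p\Big\rfloor,\quad r=4\epsilon k,\quad L=\Big\lceil\frac k\epsilon\Big\rceil+1,\quad\beta=\frac cL,\quad P=2p,\quad\eta=\frac{\epsilon}{K\Lambda},\quad\gamma=6K\eta .$$
For large $C$, the hypotheses give
$$1\le c\le \frac r4,\qquad \frac1r\le\eta,\qquad K\eta\le\epsilon\le\frac12,\qquad \frac{\epsilon^2}{4p}\le\beta\le\frac{\epsilon^2}p,\qquad \log\frac1\beta\le4\Lambda. \tag{1}$$

**Levels and bins.** Start from $\lambda_0=0$ and let
$$\lambda_{u+1}=\min\Big\{1,\ \lambda_u+\frac\eta2\big(\min\{\lambda_u,1-\lambda_u\}+\beta\big)\Big\},$$
until $\lambda_w=1$. While $\lambda_u\le1/2$, each step multiplies $\lambda_u+\beta$ by $1+\eta/2$. Afterwards, each step but the last multiplies $1-\lambda_u+\beta$ by $1-\eta/2$. Hence $w=O(\eta^{-1}\log(1/\beta))=O(\Lambda^2/\epsilon)$.

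Every decoy has a color and a *level* $j\in\{0,\dots,J\}$, where $J=Pw$. A level spreads one unit of weight over *bins* $0,\dots,P$. For $j=iw+u$ with $0\le i<P$ and $0\le u\le w$, put
$$\kappa_i(j)=1-\lambda_u,\qquad \kappa_{i+1}(j)=\lambda_u,$$
and give level $j$ weight zero in the other bins. Also put $\kappa_i(-1)=\kappa_i(0)$. Level $J$ lies entirely in bin $P$, and $\kappa_i(j)\ne0$ implies $|j-iw|<w$ for $j\geq 0$. The recursion gives
$$|\kappa_i(j)-\kappa_i(j-1)|\le\frac\eta2\big(\kappa_i(j-1)+\beta\big)\le\eta\big(\kappa_i(j)+\beta\big). \tag{2}$$

**The ground set.** Let $B=\lceil100p(J+1)k^2s^2/\epsilon\rceil$. Define $d_{J+1}=0$, $d_j=1+\lceil(1+1/c)d_{j+1}\rceil$ and $\mu_j=B^{d_j}$, so that
$$\mu_j\ge B\,\mu_{j+1}^{1+1/c}. \tag{3}$$
For each color and each level $j$, create $\mathsf M\mu_j$ decoys. Together with $O$, this makes at most $\mathsf MB^{d_0+1}$ elements. Now $B=(ks)^{O(1)}$, $d_0\le2(J+1)e^{J/c}$, $J=O(p\Lambda^2/\epsilon)$ and $c\ge\epsilon k/(2p)$. Thus $B^{d_0+1}\le(ks)^{1/\delta}\le N$ for large $C$.

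We pad the ground set to size $n$ with elements that never affect the function, and we omit them from all sets below.

**The function.** Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ with $\chi(z)=0$ for $z\le1/4$ and $\chi(z)+\chi(1-z)=1$. In particular, $\chi(z)=1$ for $z\ge3/4$. For $y\ge0$, let
$$h(y)=\frac2r\int_0^y\chi(z/r)\,dz,\qquad \omega(y)=\frac{2y}r-h(y).$$
The function $h$ is convex and vanishes on $[0,r/4]$. It satisfies $0\le h'\le 2/r\le2\eta$ and $h''(y)=O(\eta/y)$. The function $\omega$ is nondecreasing, with $\omega(0)=0$ and $\omega(y)=1$ for $y\ge r$.

Fix a bin $i$. For a decoy $e$ of level $j$, let $a_e=\kappa_i(j)$ and $a'_e=\kappa_i(j-1)$. For $e\in O$, let $a_e=a'_e=0$. Put $b_e=a_e+\beta$. By (2), $|a_e-a'_e|\le\eta b_e$. For a nonzero $x\in[0,1]^\Omega$, define
$$y_t=\sum_{e\text{ of color }t}a_ex_e,\qquad y'_t=\sum_{e\text{ of color }t}a'_ex_e,\qquad Y=\sum_eb_ex_e,\qquad\chi_t=\chi(y_t/Y).$$
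The *load* of bin $i$ is
$$Z_i(x)=Y+\sum_t(1-\chi_t)(y'_t-y_t)+\mathbb 1[i=P]\sum_t\Big((1-\chi_t)h(y_t)+x_{o_t}\omega(y_t)\Big), \tag{4}$$
with $Z_i(0)=0$. When one color dominates a bin, the first sum moves the decoys of all other colors down by one level. The second sum makes $o_t$ count as a decoy of level $J$ once color $t$ is well represented.

We identify sets with their indicator vectors. Let $c_i=16c$ for $i<P$, and let $c_P=16r$. Define
$$\phi_i(z)=\big(c_i^{-\gamma}z^{1+\gamma}-c_i\big)^+,\qquad F(S)=\sigma|S|-\sum_{i=0}^P\phi_i(Z_i(S)),$$
where $\sigma=\epsilon+(1+6\epsilon)2^{24\epsilon}(1+\epsilon)(1+3\epsilon^2)=1+O(\epsilon)$. Note that $\phi_i$ vanishes on $[0,c_i]$ and that $\phi_i(z)\ge z-c_i$. The objective is
$$f(S)=\begin{cases}\min\{k,F(S)\}&\text{if }|S|\le L,\\ k&\text{otherwise.}\end{cases}$$

We first show that every load is close to the linear function $Y$.

**Lemma 1.** *There is a constant $K$, depending only on $\chi$, such that for every bin $i$, every $x\ne0$ and all elements $e,e'$,*
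$$|Z_i-Y|\le K\eta Y,\qquad \partial_e\partial_{e'}Z_i\ge-K\eta\,\frac{b_eb_{e'}}Y,$$
$$(1-K\eta)b_e\le\partial_eZ_i\le(1+K\eta)b_e+\mathbb 1[i=P,\ e\in O].$$

*Proof.* We use only $|a_e-a'_e|\le\eta b_e$ and $1/r\le\eta$, so the constant does not depend on the choice of $\eta$. We treat $i=P$. For the other bins, delete all terms that involve $h$ or $\omega$.

Write $Z_i=Y+\sum_t(y'_t-y_t)+H-\sum_t\chi_tg_t$, where $g_t=y'_t-y_t+h(y_t)$ and
$$H=\sum_t\big(h(y_t)+x_{o_t}\omega(y_t)\big)=\sum_t\Big((1-x_{o_t})h(y_t)+\frac{2x_{o_t}y_t}r\Big).$$
The coefficient of $x_e$ in the linear function $\sum_t(y'_t-y_t)$ is at most $\eta b_e$ in absolute value.

Next, $0\le H\le2\eta Y$. The derivative $\partial_eH$ lies in $[0,2\eta b_e]$ for a decoy, and in $[0,1]$ for $e\in O$. All second derivatives of $H$ are nonnegative, since $h''\ge0$ and $\omega'\ge0$.

Finally, at any point at most four colors have $y_t\ge Y/4$. For every other color, $\chi_t$ vanishes in a neighborhood of the point. For a color with $y_t\ge Y/4$,
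$$|g_t|\le3\eta Y,\qquad|\partial_eg_t|\le3\eta b_e,\qquad|\partial_e\partial_{e'}g_t|\le h''(y_t)b_eb_{e'}=O(\eta b_eb_{e'}/Y).$$
Direct differentiation gives $|\partial_e(y_t/Y)|\le b_e/Y$ and $|\partial_e\partial_{e'}(y_t/Y)|\le2b_eb_{e'}/Y^2$. Hence $\partial_e\chi_t=O(b_e/Y)$ and $\partial_e\partial_{e'}\chi_t=O(b_eb_{e'}/Y^2)$. By the product rule, $\sum_t\chi_tg_t$ is $O(\eta Y)$, its first derivatives are $O(\eta b_e)$, and its second derivatives are $O(\eta b_eb_{e'}/Y)$. Adding the estimates proves the lemma. ∎

The exponent $1+\gamma$ absorbs these errors.

**Lemma 2.** *The function $f$ is monotone and submodular, $f(\varnothing)=0$, and $\mathrm{OPT}=f(O)=k$. Every set $S$ satisfies $G(S)\le O(\epsilon k)+\sigma|S\cap O|$.*

*Proof.* By Lemma 1 and $K\eta\le1/2$, for $x\ne0$ we have
$$\frac{\partial_e\partial_{e'}Z_i^{1+\gamma}}{(1+\gamma)Z_i^{\gamma-1}}=\gamma\,\partial_eZ_i\,\partial_{e'}Z_i+Z_i\,\partial_e\partial_{e'}Z_i\ \ge\ \Big(\frac\gamma4-\frac32K\eta\Big)b_eb_{e'}=0 .$$
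Also, $Z_i$ is increasing and is continuous at the origin. So $Z_i^{1+\gamma}$ is a monotone supermodular set function. Applying a nondecreasing convex function preserves this property. Therefore each $\phi_i(Z_i)$ is supermodular, and $F$ is submodular.

If $\sum_ex_e\le L$, then $Z_i\le\frac32(1+\beta)L\le2L$. By (1), the slope of $\phi_i$ on $[0,2L]$ is at most
$$(1+\gamma)\beta^{-\gamma}\le(1+6\epsilon)2^{24\epsilon}.$$
Lemma 1 also gives, for every element $e$,
$$\sum_i\partial_eZ_i\le(1+\epsilon)\big(1+(P+1)\beta\big)\le(1+\epsilon)(1+3\epsilon^2).$$
By the choice of $\sigma$, we get $F(e\mid S)\ge\epsilon$ whenever $|S|<L$ and $e\notin S$. Thus $f$ is monotone, and $f(S)=k$ whenever $|S|\ge L-1$.

Consider the inequality $f(S+e)+f(S+e')\ge f(S)+f(S+e+e')$ for distinct $e,e'\notin S$. For $|S|\le L-2$ it holds because truncation preserves monotone submodularity. For larger $S$, all four terms equal $k$. So $f$ is submodular.

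We have $Z_i(O)=\beta k\le c$ in every bin, so $F(O)=\sigma k$ and $f(O)=k$. If $T$ consists of at most $k$ decoys, then $\sum_iZ_i(T)\ge(1-\epsilon)|T|$ by Lemma 1. Consequently
$$f(T)\le\sigma|T|-\sum_i\big(Z_i(T)-c_i\big)\le(\sigma-1+\epsilon)k+16Pc+16r=O(\epsilon k).$$
Each element of $O$ adds at most $\sigma$ to this value. ∎

**The orders.** Fix a color $t$. The order $\prec_t$ consists of *blocks* $J,J-1,\dots,0$, in this sequence.

- The *hosts* of block $j$ are the decoys of color $t$ and level $j$.
- For $j<J$, the *guests* of block $j$ are the decoys of level $j+1$ and any other color. The only guest of block $J$ is $o_t$.
- All remaining elements are added to block $0$.

Each block is arranged uniformly at random. Independently, the names of the elements are permuted uniformly at random.

The next lemma says that a few guests look exactly like hosts, even to a machine that holds arbitrary decoys of its own color and arbitrary decoys from distant lower blocks.

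**Lemma 3.** *Let $j\ge1$, and let $S$ satisfy $S\cap O\subseteq\{o_t\}$. Suppose that $S$ consists of decoys of color $t$, at most $c$ guests of block $j$, and elements of blocks $j'<j-2w$. Obtain $S'$ by replacing each guest of block $j$ with a new host of block $j$. Then $f(S)=f(S')$.*

*Proof.* The two sets have the same size, so we may assume that this size is at most $L$. We show that $\phi_i(Z_i(S))=\phi_i(Z_i(S'))$ for every bin $i$.

If $|j-iw|>w$, all elements of block $j$ have $a_e=a'_e=0$ in bin $i$. Moreover, $j=J$ then forces $i\ne P$. Hence $Z_i(S)=Z_i(S')$.

Suppose that $|j-iw|\le w$. Then the elements of blocks $j'<j-2w$ have $a_e=a'_e=0$ in bin $i$. For $T\in\{S,S'\}$, define
$$\widehat Z(T)=\beta|T|+y_t+\sum_{t'\ne t}y'_{t'}+\mathbb 1[i=P,\ o_t\in T].$$
A guest and a host of block $j$ both contribute $\beta+\kappa_i(j)$ to this sum, so $\widehat Z(S)=\widehat Z(S')$. It remains to show that $\phi_i(Z_i(T))=\phi_i(\widehat Z(T))$.

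We have $\beta|T|\le c$, and $T$ has at most $c$ guests of block $j$. So both $Y$ and $\widehat Z(T)$ are at most $y_t+2c$. There are two cases.

- If $y_t<c_i/2$, then $Y$ and $\widehat Z(T)$ are at most $\frac58c_i$. Also $Z_i(T)\le\frac32Y<c_i$. Both values of $\phi_i$ are zero.
- If $y_t\ge c_i/2\ge8c$, then $y_t/Y\ge4/5$. Hence $\chi_t=1$, and $\chi_{t'}=0$ for $t'\ne t$. If $i=P$, we also have $\omega(y_t)=1$, and $h(y_{t'})=0$ because $y_{t'}\le c\le r/4$. Substituting in (4) gives $Z_i(T)=\widehat Z(T)$. ∎

**Lemma 4.** *For each $t$, the central machine receives $o_t$ with probability at most $3\epsilon$.*

*Proof.* Let $V$ be the share that contains $o_t$, described before the names are permuted. Call $V$ *typical* if $V\cap O=\{o_t\}$ and, for every color and level $j$, it has between $\mu_j/2$ and $2\mu_j$ decoys of that color and level. By Chebyshev's inequality and a union bound, $V$ is not typical with probability at most $k/\mathsf M+4k(J+1)/B\le2\epsilon$.

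Fix a typical $V$, its machine, and the random bits of the protocol. The machine reads $V$ in the order $\prec_t$. From now on, blocks are restricted to $V$. The sequence of names in the stream is independent of the arrangements within the blocks, so we fix that sequence too.

Call block $j$ *open in pass $q$* if $j\le2w(q-1)$, and *closed* otherwise. Block $0$ is always open, and block $J=2pw$ is closed in all $p$ passes.

Define a *simulated run* of the machine as follows. In pass $q$, each query is answered after replacing all guests of closed blocks with new hosts of the same blocks. This is well defined, because decoys of equal color and level are interchangeable in $f$. A block that is closed in pass $q$ was closed in all earlier passes. Therefore, through pass $q$, the stream positions held in the simulated run are independent of the arrangement of that block.

Say that the simulated run *fails* if, for some pass $q$ and some block $j$ closed in that pass,

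1. it holds more than $c$ guests of block $j$ at some moment while reading that block, or
2. it carries a guest of block $j$ into the next block.

Block $j$ has at most $3\mu_j$ elements, of which at least $\mu_j/2$ are hosts and at most $2k\mu_{j+1}$ are guests. Put $\rho=4k\mu_{j+1}/\mu_j$. Any $u$ fixed positions in the block are all guests with probability at most $\rho^u$. By (3), $s\rho\le(4ks/B)\mu_{j+1}^{-1/c}$.

The second event thus has probability at most $s\rho\le4ks/B$. A union bound over the arrivals in the block bounds the probability of the first event by
$$3\mu_j(s\rho)^{c+1}=12ks\,\mu_{j+1}(s\rho)^c\le12ks\Big(\frac{4ks}B\Big)^c\le\frac{48k^2s^2}B .$$
Summing over passes and blocks, the simulated run fails with probability at most $52pJk^2s^2/B\le\epsilon$.

Suppose that it does not fail. We claim that all its answers are correct. Consider a moment at which it reads a closed block $j$ in pass $q$. Take a held element that is not a decoy of color $t$ and that lies in a block $j'\ne j$. This element was carried out of block $j'$ when that block was last read, so block $j'$ was open at the time. This excludes $j'>j$. For $j'<j$, it means that block $j'$ was open in pass $q-1$, and so
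$$j'\le2w(q-2)<j-2w.$$
The run also holds at most $c$ guests of block $j$. Lemma 3 therefore applies to every query at this moment. While the run reads an open block, it holds no guest of a closed block, so its queries are not altered. This proves the claim.

By induction on time, the real run coincides with the simulated one. It does not carry $o_t$ out of block $J$ in the last pass, so it cannot send $o_t$. ∎

Lemmas 2 and 4 give $\mathbb E[G(S)]\le O(\epsilon k)+3\sigma\epsilon k=O(\epsilon)\cdot\mathrm{OPT}$. This proves Theorem 2. ∎

## 5 Matching Algorithms

We return to arbitrary $m$ and $k\le\ell$, and assume $\mathrm{OPT}>0$. Our building block is a simplified form of the EXCHANGE routine of Mitrovic et al. (2018), whose acceptance rule builds on Buchbinder et al. (2015).

> **FILTER$(\tau,\ell')$**
> 1. Start with $S=A_1=\dots=A_m=\varnothing$.
> 2. For each element $u$, compute $\mathrm{res}(u)=\frac1m\sum_i\big(f_i(u\mid A_i)-f_i(A_i)/k\big)^+$.
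> 3. If $|S|<\ell'$ and $\mathrm{res}(u)\ge\tau$, add $u$ to $S$ and to every $A_i$ whose term is positive.

**Lemma 5.** *The value $\mathrm{res}(u)$ never increases during a run. While $|S|<\ell'$, every processed element has $\mathrm{res}(u)<\tau$. At all times,*
$$2G(S)\ge\frac1m\sum_if_i(A_i)\ge\tau|S|.$$

*Proof.* The first claim follows from monotonicity and submodularity. The second follows from the first, since an accepted element has $\mathrm{res}(u)=0$ afterwards. Each acceptance raises $\frac1m\sum_if_i(A_i)$ by at least $\tau$.

Finally, each addition to $A_i$ multiplies its value by at least $1+1/k$. If $|A_i|>k$ and $T_i$ consists of its last $k$ elements, then $f_i(A_i\setminus T_i)\le f_i(A_i)/2$. Subadditivity gives $f_i(T_i)\ge f_i(A_i)/2$. If $|A_i|\le k$, take $T_i=A_i$. ∎

Let $\tau^*$ be the power of two in $(\mathrm{OPT}/(8\ell),\mathrm{OPT}/(4\ell)]$. We guess it by the method of Badanidiyuru et al. (2014). A machine tracks the largest value $\Delta$ of $G(\{u\})$ seen so far, and keeps one run for each power of two in $[\Delta/(8\ell),\Delta]$. The run for $\tau^*$ is never dropped, because $\Delta\le\mathrm{OPT}$. Before it is created, it would have accepted nothing. Guessing thus costs a factor of $O(\log2\ell)$ in memory.

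**Theorem 3.** *For all $m$, $k\le\ell$ and $\mathsf M$, the following protocols exist.*

*(a) A one-pass protocol with $s=O(\sqrt\ell\log2\ell)$ and ratio $\Omega(1/\sqrt\ell)$. Its guarantee holds for every partition.*

*(b) For $p\le\ell$, a $p$-pass protocol with $s=p+1$ and ratio $\Omega(p/\ell)$.*

*(c) For every $p$, a $p$-pass protocol with $s=O(\ell N^{1/p}\log2\ell\,\log 2n)$ and ratio $\Omega(1)$.*

Part (a) extends to two stages the $1/\sqrt k$ guarantee known for one function on arbitrary partitions (see Barbosa et al., 2015). Part (c) uses the sample-and-prune idea of Kumar et al. (2013).

*Proof.* Let $O$ be an optimal summary, with optimal second-stage sets $O_i\subseteq O$. Order $O$ arbitrarily. For $o\in O_i$, let $v_i(o)$ be the marginal value of $o$ for $f_i$ given the earlier elements of $O_i$. Put $v_i(o)=0$ otherwise. The additive function $v=\frac1m\sum_iv_i$ satisfies $v(O)=\mathrm{OPT}$ and, by submodularity,
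$$v(X)\le\frac1m\sum_if_i(X\cap O_i)\le G(X)\qquad\text{for all }X\subseteq O. \tag{5}$$
In parts (a) and (c), the central machine applies (R1). It therefore suffices to show that it receives a good set of at most $\ell$ elements.

**(a)** Each machine runs FILTER with $\ell'=\lceil\sqrt\ell\rceil$. Consider the runs for $\tau^*$. If one of them fills up, Lemma 5 gives a set of value at least $\mathrm{OPT}/(16\sqrt\ell)$.

Otherwise, let $A_i^o$ be the final set $A_i$ on the machine that received $o$, and let $Q_i=\bigcup_{o\in O_i}A_i^o$. Since $|O_i|\le k$,
$$f_i(O_i)\le f_i(Q_i)+\sum_{o\in O_i}f_i(o\mid A_i^o)\le2f_i(Q_i)+\sum_{o\in O_i}\Big(f_i(o\mid A_i^o)-\frac{f_i(A_i^o)}k\Big)^+. \tag{6}$$
Averaged over $i$, the last sum is at most $\ell\tau^*\le\mathrm{OPT}/4$. Hence $\frac1m\sum_if_i(Q_i)\ge\frac38\mathrm{OPT}$.

For $1\le j<\ell'$, let $S_j$ contain the $j$-th accepted element, if any, of each machine that received an element of $O$. Then $|S_j|\le\ell$ and $|S_j\cap Q_i|\le k$. By subadditivity, $\sum_jG(S_j)\ge\frac38\mathrm{OPT}$. So some $S_j$ has value at least $3\,\mathrm{OPT}/(8\sqrt\ell)$.

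**(b)** By (5), the $p$ elements of $O$ with the largest $v$-values have $G$-value at least $(p/\ell)\mathrm{OPT}$. Apply (R2) with summary size $p$ and second-stage size $\min\{k,p\}$, breaking ties by name. Each greedy round takes one pass, and its outcome does not depend on the order.

**(c)** Give each element an independent uniform priority in $[0,1]$. Let $S(V)$ be the output of FILTER$(\tau^*,\ell)$ when $V$ is processed by increasing priority. We first show that sending these sets is enough.

Let $V$ be the share of the first machine, and let $O'=\{o\in O:o\notin S(V+o)\}$. Let $O''$ be the set of elements of $O$ accepted by their own machines. The share containing $o$ is distributed as $V+o$, so $\Pr[o\in O']+\Pr[o\in O'']=1$. Thus $\mathbb E[v(O')+v(O'')]=\mathrm{OPT}$.

If $|S(V)|<\ell$, every $o\in O'$ has $\mathrm{res}(o)<\tau^*$ in the final state of the run on $V$. Using (5), and repeating (6) with the sets $A_i$ of this one run, we get $v(O')\le4G(S(V))+\mathrm{OPT}/4$. If $|S(V)|=\ell$, then $G(S(V))\ge\mathrm{OPT}/16$. In both cases $v(O')\le12G(S(V))+\mathrm{OPT}/4$. It follows that
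$$\mathbb E\big[\max\{G(S(V)),G(O'')\}\big]\ge\tfrac3{52}\mathrm{OPT}.$$

It remains to compute $S(V)$ without sorting the share. We may assume $p\le\log 2n$. Put $\theta_q=N^{q/p-1}$. In pass 1, a machine computes $\Delta$ and collects the elements of priority at most $\theta_1$. In pass $q>1$, each run that is not yet full collects the elements with priority in $(\theta_{q-1},\theta_q]$ and $\mathrm{res}(u)\ge\tau$. After each pass, the collected elements are processed by increasing priority. By Lemma 5, all skipped elements would have been rejected.

Pass 1 collects $N^{1/p}$ elements in expectation. For a later pass $q$, fix the share, and call $u$ a *survivor* of a state if $\mathrm{res}(u)\ge\tau^*$ in that state. A state is determined by its sequence of accepted elements, so there are at most $(n+1)^\ell$ states. A state that is not full and has $z$ survivors can occur after pass $q-1$ only if none of them has priority at most $\theta_{q-1}$. This has probability at most $e^{-z\theta_{q-1}}$. By a union bound, there are $O(\ell\log (2n)/\theta_{q-1})$ survivors with high probability.

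Condition on the priorities that are at most $\theta_{q-1}$. Each survivor is then collected independently, with probability at most $\theta_q$. By Chernoff bounds, with suitable constants, the runs for $\tau^*$ collect $O(\ell N^{1/p}\log 2n)$ elements in every pass and on every machine, except with probability $1/100$. Any run that exceeds this limit is abandoned. The resulting ratio is at least $\alpha_0(3/52-1/100)$. ∎

## 6 Consequences

We first consider small memory, which is the regime of the streaming routine inside DISTRIBUTED-FAST.

**Corollary 1.** *Fix $\ell\ge2$ and $1\le p\le\ell$, and let $N\to\infty$ with $\mathsf M\ge\ell^2$. In the worst case over $m$ and $k\le\ell$, the best ratio of a $p$-pass protocol with $s=N^{o(1)}$ is*
$$\Omega\Big(\frac1{\sqrt\ell}+\frac p\ell\Big)\qquad\text{and}\qquad O\Big(\sqrt{\frac{\log\ell}\ell}+\frac p\ell\Big).$$
*It is $\Theta(1/\sqrt\ell)$ for $p=1$, and $\Theta(p/\ell)$ for $p\ge\sqrt{\ell\log\ell}$.*

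*Proof.* For the guarantee, use the better of parts (a) and (b) of Theorem 3. For the impossibility, take $k=\ell$ and $\epsilon=C'(\sqrt{\log\ell/\ell}+p/\ell)$, with $C'$ a large constant. There is nothing to prove if $\epsilon>1/2$. Otherwise $\Lambda\le\log\ell$, and Theorem 2 applies with a positive $\delta$ that does not depend on $N$. The case $p=1$ follows from Theorem 1. ∎

The range of $\mathsf M$ includes the value $\Theta(\sqrt n/\ell)$ that Mitrovic et al. derive for DISTRIBUTED-FAST. When $p$ is linear in $k$, our instances have doubly exponential size. Some rapid growth is unavoidable, since Theorem 3(c) needs only $O(\log N)$ passes with memory $\widetilde O(\ell)$. For fewer passes the instances are much smaller, and the memory exponent is nearly optimal.

**Corollary 2.** *For every $\epsilon\in(0,1/2]$ there is a constant $C_\epsilon$ such that, if $k\ge C_\epsilon p^2\log^22p$ and $\mathsf M\ge k^2$, every $p$-pass protocol with ratio above $\epsilon$ has*
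$$s\ge\frac1k\,N^{1/(C_\epsilon p\log^22p)}.$$
*Conversely, $s=\widetilde O(\ell N^{1/p})$ suffices for an absolute constant ratio.*

*Proof.* In Theorem 2 we have $D=O_\epsilon(p\log^22p)$, and $Dp/(\epsilon k)\le1$ for large $C_\epsilon$. The converse is Theorem 3(c). ∎

The loss comes from the dependence of the order on the share. If each machine has its own order on $\Omega$, fixed before the partition is drawn, then one pass of FILTER gives a constant ratio. To see this, apply the first half of the proof of Theorem 3(c) to each machine with its own order, and average over the machines.

## 7 Conclusion

Random partitioning and streaming each preserve a constant fraction of the optimum, but their combination need not. If the sorting step of DISTRIBUTED-FAST is removed, a constant ratio requires either $\Omega(\ell)$ passes or memory that grows as a power of the share size. Two gaps remain: a factor of at most $\sqrt{\log\ell}$ in the ratio for $2\le p<\sqrt{\ell\log\ell}$, and a factor of $\log^2 2p$ in the memory exponent of Corollary 2. Our multi-pass bound uses a general submodular function in the stored-element model, and we do not know whether it holds for coverage functions.

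## References

- A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: Massive data summarization on the fly. KDD, 2014.
- E. Balkanski, B. Mirzasoleiman, A. Krause, Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. ICML, 2016.
- E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.
- R. Barbosa, A. Ene, H. Nguyen, J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. ICML, 2015.
- N. Buchbinder, M. Feldman, R. Schwartz. Online submodular maximization with preemption. SODA, 2015.
- Y. Chen, T. Dey, A. Kuhnle. Scalable distributed algorithms for size-constrained submodular maximization in the MapReduce and adaptive complexity models. arXiv:2206.09563, 2022.
- M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. J. ACM, 2023.
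- M. Hajiaghayi, D. Mittal, M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.
- C.-C. Huang, N. Kakimura, S. Mauras, Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477, 2020.
- P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. PODS, 2014.
- R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA, 2013.
- V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC, 2015.
- M. Mitrovic, E. Kazemi, M. Zadimoghaddam, A. Karbasi. Data summarization at scale: A two-stage submodular approach. ICML, 2018. arXiv:1806.02815.
- S. Stan, M. Zadimoghaddam, A. Krause, A. Karbasi. Probabilistic submodular maximization in sub-linear time. ICML, 2017.
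- J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

## A Summary of Notations

| Symbol | Description |
|---|---|
| $\ell,\ k,\ m$ | Summary size, second-stage size, number of functions |
| $\mathsf M,\ N$ | Number of machines, expected share size |
| $p,\ s$ | Passes and stored elements per machine |
| $P,\ J,\ w$ | Last bin, last level, number of steps between consecutive bins |
| $\kappa_i(j)$ | Weight of level $j$ in bin $i$ |
| $\mu_j$ | Expected number of decoys of one color and level $j$ in a share |
| $c$ | Number of guests that can be held without being detected |
| $Z_i,\ c_i$ | Load of bin $i$, and the load above which it is penalized |
| $L$ | Set size beyond which $f$ is defined to be $k$ |
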